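# Spurious Minimizers That No Strongly Jacobian Consistent Smoothing Can Remove

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ralph and Xu smoothed the implicit function of a nonsmooth system $F(y,z)=0$ by smoothing $F$. We show that this can destroy first-order information, however the smoothing is chosen, as long as it is strongly Jacobian consistent. We give a program with a linear objective and four piecewise linear equations whose objective equals $z$ on the feasible curve. Every strongly Jacobian consistent smoothing of this program has local minimizers converging to the origin. With $k+4$ equations, $2^{k-1}$ such limits can be forced. For essentially index-consistent piecewise smooth systems, a smoothing that is strongly Jacobian consistent at a given point for both $F$ and its implicit function always exists if and only if there is one equation or one parameter.

**Key Words.** Implicit smoothing, Clarke generalized Jacobian, strong Jacobian consistency, piecewise smooth functions, generalized Karush-Kuhn-Tucker conditions, spurious local minimizers.

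## 1. Introduction

Equilibrium and bilevel constraints are often written as a system

$$F(y,z)=0,\qquad F:\mathbb R^n\times\mathbb R^m\to\mathbb R^n\ \text{locally Lipschitz},\tag{1}$$

which defines a Lipschitz function $y(z)$ near a solution $(\bar y,\bar z)$. Replacing $F$ by a smoothing $\hat F(\cdot,\epsilon)$ replaces $y(\cdot)$ by a smoothing $\hat y(\cdot,\epsilon)$. Ralph and Xu (Ref. 1) call $\hat F$ strongly Jacobian consistent if the limits of its Jacobians lie in the Clarke Jacobian $\partial F$. In that case, the limits of $\nabla_z\hat y$ lie in

$$\{-M^{-1}N:[M,N]\in\partial F(\bar y,\bar z)\};\tag{2}$$

see Ref. 1, Theorem 4.1.

One would like to have $\partial y(\bar z)$ in place of (2). Limits of stationary points would then satisfy the generalized Karush-Kuhn-Tucker (GKKT) condition of the implicit program $\min_z f(y(z),z)$. Theorem 4.2 of Ref. 1 obtains this for essentially index-consistent (e-i-consistent) piecewise smooth systems. However, its hypothesis on the smoothing can hold only where $F$ is strictly differentiable (Proposition 2.1). We ask whether some other strongly Jacobian consistent smoothing, designed for the problem at hand, can do the job. We give two answers.

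(a) Write $t_+=\max(t,0)$. Consider the system

$$F(y,z)=\big(y_1-z_+,\ \ y_2-(y_1)_+,\ \ y_3-(y_1-z)_+,\ \ y_4-(y_1+z)_+\big)=0\tag{3}$$

and the linear objective

$$f_T(y,z)=z+T(2y_1-y_4)+T^2(y_2-y_3-z).\tag{4}$$

The solution of (3) is $y(z)=(z_+,z_+,(-z)_+,2z_+)$, so $f_T(y(z),z)=z$. Fix $T\ge T_0$, where $T_0$ is an absolute constant. We prove that every smoothing of (3) which is strongly Jacobian consistent at the origin creates a local minimizer within $O(|\epsilon|)$ of the origin, for every small $\epsilon\ne0$ (Theorem 5.1). The smoothing may depend on the objective and may couple all variables and equations. The number of such minimizers can be made exponential in the number of equations (Theorem 5.2).

(b) The system (3) is not e-i-consistent. For e-i-consistent piecewise smooth systems, we determine the dimensions in which $\hat F$ and $\hat y$ can always be made strongly Jacobian consistent together at a given point. They are exactly those with $\min(n,m)=1$ (Theorem 4.2).

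Earlier results give upper estimates or concern a prescribed smoothing. Xu, Dai, Liu, and Wang (Ref. 2) prove an estimate of the form (2) for a barrier smoothing of bilevel programs. Schechtman (Ref. 3) shows that the gradient limits of definable, uniformly Lipschitz smoothings form conservative fields. Bolte, Le, Pauwels, and Silveti-Falls (Ref. 4, Example 1) show that formula (2) need not produce the Clarke Jacobian of an inverse function. Closest to (a), Dong, Hintermüller, and Papafitsoros (Ref. 5, Proposition 2.8) show that replacing every ReLU in a monotone network by one prescribed smooth function can destroy monotonicity.

In (a), the program is fixed first and the smoothing is chosen afterward. Moreover, the obstruction cannot be seen one equation at a time. Under the weaker, componentwise consistency of Chen, Qi, and Sun (Ref. 6), the minimizers can be removed (Example 3.1).

We write $x=(y,z)$. The symbols $\partial_B$ and $\partial$ denote the B-subdifferential and its convex hull, the Clarke Jacobian (Ref. 7). The operator $\pi_y$ selects the columns belonging to $y$, and $B(x,r)$ is a closed Euclidean ball. Piecewise smooth is abbreviated to $PC^1$.

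## 2. Preliminaries

**Definition 2.1.** A *smoothing* of $F$ near $\bar x$ is a Lipschitz function $\hat F(x,\epsilon)$, defined near $(\bar x,0)$, that is $C^1$ where $\epsilon\neq0$ and satisfies $\hat F(x,0)=F(x)$. Let $\mathcal L\hat F(\bar x)$ be the set of all limits of $\nabla_x\hat F(x_k,\epsilon_k)$ with $x_k\to\bar x$ and $0\ne\epsilon_k\to0$. We call $\hat F$ *strongly Jacobian consistent* at $\bar x$ if $\mathcal L\hat F(\bar x)\subset\partial F(\bar x)$.

This agrees with Ref. 1, because

$$\mathcal L\hat F(\bar x)\subset\pi_x\partial_B\hat F(\bar x,0)\subset\mathcal L\hat F(\bar x)\cup\partial_BF(\bar x).\tag{5}$$

For example, convolution with a shrinking, compactly supported smooth probability density is strongly Jacobian consistent, since its Jacobians are averages of nearby Jacobians of $F$.

For the system (1), we always assume that $F(\bar x)=0$ and that all matrices in $\pi_y\partial F(\bar x)$ are nonsingular. Suppose that $\mathcal L\hat F(\bar x)$ lies in a sufficiently small neighborhood of $\partial F(\bar x)$. By (5), all matrices in $\pi_y\partial\hat F(\bar x,0)$ are then nonsingular. By Ref. 1, Theorem 3.2, the equation $\hat F(y,z,\epsilon)=0$ has a locally unique solution $\hat y(z,\epsilon)$, which is a smoothing of $y(\cdot)$. Differentiation gives

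$$\mathcal L\hat y(\bar z)\subset\{-M^{-1}N:[M,N]\in\mathcal L\hat F(\bar x)\}.\tag{6}$$

**Definition 2.2.** A smoothing $\hat F$ of (1) is *exact* at $\bar x$ if $\hat F$ is strongly Jacobian consistent at $\bar x$ and $\hat y$ is strongly Jacobian consistent at $\bar z$.

Near $\bar x$, a $PC^1$ function is a selection of its essentially active pieces $F^i$, and $\partial_BF(\bar x)$ is the finite set of their Jacobians at $\bar x$ (Ref. 8, Chapter 4). The system is *e-i-consistent* at $\bar x$ if every piece active at $\bar x$ is also active at points of the graph of $y(\cdot)$, arbitrarily near $\bar x$, where the active set is locally constant along the graph. In that case (Ref. 1, Proposition 4.2),

$$\partial_By(\bar z)=\{-M^{-1}N:[M,N]\in\partial_BF(\bar x)\}.\tag{7}$$

Theorem 4.2 of Ref. 1 also assumes *strong B-subdifferential consistency*, namely $\pi_x\partial_B\hat F(\bar x,0)=\partial_BF(\bar x)$. The following observation explains why we work with Definition 2.2 instead.

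**Proposition 2.1.** If $F$ is $PC^1$ and has a strongly B-subdifferential consistent smoothing at $\bar x$, then $\partial F(\bar x)$ is a singleton.

**Proof.** Let $\delta>0$ be small. For small $r$, the continuous map $\nabla_x\hat F$ sends the connected set $B(\bar x,r)\times(0,r)$ into the $\delta$-neighborhood of the finite set $\partial_BF(\bar x)$. Its values are therefore within $\delta$ of a single matrix $A$. Letting $\epsilon\downarrow0$ shows that $F(x)-Ax$ is $\delta$-Lipschitz on $B(\bar x,r)$. Hence $\partial F(\bar x)$ has diameter at most $2\delta$. □

## 3. Implicit Smoothing of a System with Four Equations

In this section, $F$ and $f_T$ are given by (3) and (4). Let $\mathcal C$ be the compact convex set of matrices of the linear maps

$$(y,z)\mapsto\big(y_1-\lambda z,\ \ y_2-\sigma y_1,\ \ y_3-\tau(y_1-z),\ \ y_4-\rho(y_1+z)\big),\tag{8}$$

where

$$\lambda,\sigma,\tau,\rho\in[0,1],\qquad \rho\ge\lambda+\sigma-1,\qquad\rho\ge\lambda+\tau-1.\tag{9}$$

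If $z>0$ and either $y_1>0$ or $y_1-z>0$, then $y_1+z>0$. Thus $\partial F(0)\subset\mathcal C$. The $y$-block of every matrix in $\mathcal C$ is unit lower triangular.

For a real function $P$ and $\ell>0$, we say that $P$ is *bent at* $(z,\ell)$ if

$$P(z+\ell)-2P(z)+P(z-\ell)\ge\ell/2.$$

We will show that, unless the objective decreases somewhere, a bend at one scale forces a bend at half that scale. The argument follows the compactness scheme familiar from regularity theory, so we begin with the limiting problem.

**Lemma 3.1.** Let $G:\mathbb R^5\to\mathbb R^4$ be Lipschitz, with $\nabla G\in\mathcal C$ almost everywhere. Let $\eta:\mathbb R\to\mathbb R^4$ satisfy $G(\eta(z),z)=0$. Suppose that $\eta_2-\eta_3-z$ and $2\eta_1-\eta_4$ are nondecreasing and that $\eta_1$ is bent at $(0,1)$. Then

$$\eta_1(z)=\max(\alpha,z+\beta)$$

for some constants with $|\alpha-\beta|\le1/2$.

**Proof.** By (8), there are nondecreasing 1-Lipschitz functions $P,Q,S,R$ on $\mathbb R$ such that

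$$G(y,z)=\big(y_1-P(z),\ y_2-Q(y_1),\ y_3-S(y_1-z),\ y_4-R(y_1+z)\big).$$

Thus $\eta_1=P$. The function $b(z)=P(z)-z$ is nonincreasing. Let $I$ and $J$ be the closures of the ranges of $P$ and $b$. Both intervals have positive length, because $P$ is bent at $(0,1)$. The hypothesis on $2\eta_1-\eta_4$ says that

$$z\mapsto2P(z)-R(z+P(z))\quad\text{is nondecreasing}.\tag{10}$$

*Step 1: two more monotone functions.* We have

$$\eta_2-\eta_3-z=[Q(P(z))-P(z)]+[b(z)-S(b(z))].$$

Both brackets are nonincreasing in $z$, and their sum is nondecreasing. So both are constant. Hence $Q'=1$ in the interior of $I$ and $S'=1$ in the interior of $J$.

By (9), for almost all $(a,z)$ and almost all $(c,z)$,

$$R'(a+z)\ge P'(z)+Q'(a)-1,\qquad R'(c+2z)\ge P'(z)+S'(c)-1.$$

Fubini's theorem and continuity now show that

$$z\mapsto R(a+z)-P(z)\quad\text{is nondecreasing for every }a\in I,\tag{11}$$

$$z\mapsto R(c+2z)-2P(z)\quad\text{is nondecreasing for every }c\in J.\tag{12}$$

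*Step 2: $I$ and $J$ are bounded below.* Suppose that one of them is not. The map $z\mapsto z+P(z)$ is bi-Lipschitz. So, for almost every $z$, $P$ is differentiable at $z$ and $z+1$, and $R$ is differentiable at $u=z+P(z)$. Note that

$$u=(P(z)-1)+(z+1)=(b(z)-2)+2(z+1).$$

Either $P(z)-1\in I$ or $b(z)-2\in J$. Thus (11) or (12) gives $P'(z+1)\le R'(u)$. By (10),

$$P'(z+1)\le R'(u)\le\frac{2P'(z)}{1+P'(z)}\le P'(z)+\frac14.$$

Integrating over $[-1,0]$ gives $P(1)-2P(0)+P(-1)\le1/4$, a contradiction.

*Step 3: the corner.* Let $\alpha=\min I$, $\beta=\min J$, and

$$s(z)=z+P(z)-\alpha.$$

The function $s$ is increasing, and $s(z)\ge z$. By (11) with $a=\alpha$, the function $R(z+P(z))-P(s(z))$ is nondecreasing. Adding the function in (10), we find that

$$b(z)-b(s(z))=2P(z)-P(s(z))-\alpha$$

is nondecreasing. It is also nonnegative, and it tends to $\beta-\beta=0$ as $z\to\infty$. Therefore $b(s(z))=b(z)$ for all $z$.

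If $P(z)>\alpha$, the iterates of $z$ under $s$ tend to infinity, so $b(z)=\beta$. Since $P\ge\alpha$ and $b\ge\beta$ everywhere, we obtain $P(z)=\max(\alpha,z+\beta)$. Finally,

$$1/2\le P(1)-2P(0)+P(-1)=(1-|\alpha-\beta|)_+.\qquad\square$$

**Lemma 3.2.** There is $T_0\ge1$ with the following property. Let $T\ge T_0$, $\ell>0$, and let $\eta:[z_0-T\ell,z_0+T\ell]\to\mathbb R^4$ be $C^1$. Let $G$ be $C^1$ on an open set containing the graph of $\eta$ and the ball $B((\eta(z_0),z_0),T\ell)$. Assume that, on the respective domains,

$$\operatorname{dist}(\nabla G,\mathcal C)\le T^{-2},\qquad G(\eta(z),z)=0,\qquad\frac d{dz}f_T(\eta(z),z)\ge-1.$$

If $\eta_1$ is bent at $(z_0,\ell)$, then it is bent at $(z_1,\ell/2)$ for some $z_1$ with $|z_1-z_0|\le\ell/2$.

**Proof.** Suppose that there are counterexamples along a sequence $T\to\infty$. Since $f_T$ is linear, we may translate and rescale so that $z_0=0$, $\eta(0)=0$, and $\ell=1$.

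Differentiating $G(\eta(z),z)=0$ gives

$$\eta'(z)=\big(\lambda,\ \sigma\lambda,\ \tau(\lambda-1),\ \rho(1+\lambda)\big)+O(T^{-2}),$$

where the parameters depend on $z$ and satisfy (9). All constants in the $O$-terms are absolute. Put $u=2\eta_1-\eta_4$ and $v=\eta_2-\eta_3-z$. Then $u'=O(1)$ and

$$v'=-(1-\sigma)\lambda-(1-\tau)(1-\lambda)+O(T^{-2})\le O(T^{-2}).$$

The hypothesis on $f_T$ reads $Tu'+T^2v'\ge-2$. Consequently,

$$v'\ge-O(T^{-1}),\qquad u'\ge-O(T^{-1}).$$

By the Arzelà–Ascoli theorem, a subsequence of the pairs $(G,\eta)$ converges locally uniformly to a pair defined on $\mathbb R^5$ and $\mathbb R$. The Jacobians of $G$ converge weak-star on every ball, and $\mathcal C$ is closed and convex. So the limit pair satisfies all the hypotheses of Lemma 3.1.

At $z_1=\alpha-\beta$, the second difference of the limit of $\eta_1$ with step $1/2$ equals $1/2$. This is strictly more than $1/4$. Hence, far along the subsequence, $\eta_1$ is bent at $(z_1,1/2)$, a contradiction. □

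We enlarge $T_0$, if necessary, so that the tolerance $T_0^{-2}$ ensures the existence of $\hat y$, as in Section 2.

**Theorem 3.1.** Let $T\ge T_0$. Let $\hat F$ be a smoothing of (3) such that every matrix in $\mathcal L\hat F(0)$ has distance less than $T^{-2}$ from $\partial F(0)$. Put

$$\phi_\epsilon(z)=f_T(\hat y(z,\epsilon),z).$$

Then there is $c>0$ such that, for every sufficiently small $\epsilon\ne0$, some $z$ with $|z|\le c|\epsilon|$ satisfies $\phi_\epsilon'(z)<-1$. In particular, (3) has no exact smoothing at the origin.

**Proof.** On a fixed ball about the origin, $\operatorname{dist}(\nabla_x\hat F(x,\epsilon),\mathcal C)\le T^{-2}$ for all small $\epsilon\ne0$. Since $\hat y$ is Lipschitz,

$$|\hat y_1(z,\epsilon)-z_+|\le L|\epsilon|$$

near the origin, for some $L>0$. So $\hat y_1(\cdot,\epsilon)$ is bent at $(0,\ell_0)$, where $\ell_0=8L|\epsilon|$.

Fix a small $\epsilon\neq 0$ and suppose that $\phi_\epsilon'\ge-1$ on $[-T\ell_0,T\ell_0]$. Repeated use of Lemma 3.2 gives bends at $(z_j,\ell_j)$, with

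$$z_0=0,\qquad\ell_j=2^{-j}\ell_0,\qquad|z_{j+1}-z_j|\le\ell_j/2.$$

The lemma applies at each stage, because the intervals $[z_j-T\ell_j,z_j+T\ell_j]$ are nested. But a $C^1$ function on a compact interval cannot be bent at arbitrarily small scales, since its derivative is uniformly continuous. This proves the first assertion with $c=8LT$.

For the second, note that $\nabla_yf_T^{\,\top}Y+\nabla_zf_T=1$ for every $Y\in\partial y(0)$. An exact smoothing would therefore have $\phi_\epsilon'(z)\to1$ as $(z,\epsilon)\to0$. □

**Remark 3.1.** Ref. 1 also considers the weaker condition $\pi_x\partial_B\hat F\subset\operatorname{plen}\partial F$, where $V\in\operatorname{plen}\mathcal A$ means that $Vd\in\mathcal Ad$ for all $d$. Theorem 3.1 covers this condition too. Indeed, let $V\in\operatorname{plen}\partial F(0)$. By separation, the $i$th row of $V$ belongs to $\partial F_i(0)$, so $V$ has the form (8). For a vector $d$ with $y_1=2$ and $z=1$, the product $Vd$ determines all four parameters. Hence $V\in\partial F(0)$.

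**Example 3.1.** Consistency of each equation separately does not suffice for Theorem 3.1. Let

$$p(t,\epsilon)=\tfrac12\big(t+\sqrt{t^2+4\epsilon^2}\big),\qquad q(t,\epsilon)=\begin{cases}t,&t\ge0,\\|\epsilon|(e^{t/|\epsilon|}-1),&t<0,\end{cases}$$

with $q(t,0)=t_+$. Both are smoothings of $t_+$, the first being the Chen-Harker-Kanzow-Smale function. Put

$$\hat F=\big(y_1-p(z,\epsilon),\ y_2-q(y_1,\epsilon),\ y_3-q(y_1-z,\epsilon),\ y_4-p(y_1+z,\sqrt2\epsilon)\big).$$

Each component is strongly Jacobian consistent everywhere, so $\hat F$ is Jacobian consistent in the sense of Ref. 6. The numbers $a=p(z,\epsilon)$ and $b=a-z$ are positive and satisfy $ab=\epsilon^2$. It follows that $\hat y=(a,a,b,2a)$ and $\phi_\epsilon(z)=z$.

## 4. Existence of Exact Smoothings

We return to the general system (1), with $\bar x=0$. Below, $\Phi$ denotes a smooth probability density supported in the unit ball of the appropriate space. We first treat one equation, where no piecewise smoothness is needed.

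**Proposition 4.1.** If $n=1$, then (1) has an exact smoothing at the origin.

**Proof.** We may assume that $\pi_y\partial F(0)\subset(0,\infty)$. Choose $\kappa>0$ so that, for small $r$, the graph $\Gamma_r$ of $y(\cdot)$ over $B(0,\kappa r)$ lies in $B(0,r)$. Let $C_r$ be the closed convex hull of the sets $\partial F(x)$, $x\in B(0,r)$. Let $D_r$ be the closed convex hull of the gradients of $y(\cdot)$ in $B(0,\kappa r)$. Define the compact convex set

$$K_r=C_r\cap\{\mu(1,-v):\mu>0,\ v\in D_r\}.$$

Every $v\in D_r$ occurs in some element of $K_r$. To see this, note that the vectors which occur form a closed convex set, so it suffices to consider $v=\nabla y(z)$. Suppose that the convex set $\{\xi_yv+\xi_z:\xi\in\partial F(y(z),z)\}$ misses zero. Separation and the mean-value theorem then give $h$ with $F(y(z+th),z+th)>0$ for small $t>0$, which is impossible.

By the mean-value theorem for $y(\cdot)$, every chord of $\Gamma_r$ is therefore orthogonal to an element of $K_r$. Following McShane's extension formula (Ref. 9), put

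$$G_r(x)=\min_{x'\in\Gamma_r}\ \max_{\xi\in K_r}\ \xi^\top(x-x').$$

This function vanishes on $\Gamma_r$, and its gradients lie in $K_r$.

Choose a smooth $\chi\ge0$, supported in $[-1,1]$, with $\sum_j\chi(t-j)=1$. Put $r_j=\kappa^{-1}\exp(-e^{j-1})$. Near the origin, define $G(0)=0$ and

$$G(x)=\sum_j\chi\big(\log\log(1/\|x\|)-j\big)\,G_{r_j}(x).$$

Since $G_{r_j}(x)=O(\|x\|)$ uniformly in $j$, differentiating the cutoffs contributes only $O(1/\log(1/\|x\|))$. Thus $G$ is Lipschitz, vanishes on the graph of $y(\cdot)$, and satisfies

$$\partial G(0)\subset K:=\{\mu(1,-v)\in\partial F(0):v\in\partial y(0)\}.$$

Let $H(x,t)$ be the median of $F(x)-|t|$, $G(x)$, and $F(x)+|t|$. Set

$$\hat F(x,\epsilon)=\int H\big((x,\epsilon)-\epsilon^2u\big)\Phi(u)\,du.$$

This is a smoothing of $F$. It is strongly Jacobian consistent at the origin, because $\nabla_xH$ equals $\nabla F$ or $\nabla G$ almost everywhere.

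As $H$ vanishes on the graph of $y(\cdot)$, we have $\hat y(z,\epsilon)-y(z)=O(\epsilon^2)$. At a zero of $\hat F(\cdot,\epsilon)$, the integral therefore involves only points where $|F-G|=O(\epsilon^2)<|t|$. There $H=G$. So the limits of $\nabla_x\hat F$ along the zero set lie in $K$, and $\mathcal L\hat y(0)\subset\partial y(0)$. □

For one parameter, a generic shift of the right-hand side improves on (2).

**Proposition 4.2.** If $m=1$ and $F$ is $PC^1$, there is a smoothing, strongly Jacobian consistent at the origin, such that

$$\mathcal L\hat y(0)\subset\operatorname{conv}\{-M^{-1}N:[M,N]\in\partial_BF(0)\}.$$

It is exact if the system is e-i-consistent at the origin.

**Proof.** Let $A_i=[M_i,N_i]=\nabla F^i(0)$ be the Jacobians of the essentially active pieces, and put $Y_i=-M_i^{-1}N_i$. For each nonempty index set $J$, let $E_J$ be the subspace on which all $A_i$, $i\in J$, agree. Let $W_J$ be its common image. Choose $w\in\mathbb R^n$ outside all those $W_J$ that are proper subspaces, and put

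$$\hat F(x,\epsilon)=\int F(x-\epsilon^2u)\Phi(u)\,du-\epsilon w.$$

This smoothing is strongly Jacobian consistent.

Take zeros $(x_k,\epsilon_k)\to0$ of $\hat F$, with $\epsilon_k\ne0$ and $\nabla_x\hat F(x_k,\epsilon_k)\to A=[M,N]$. We must show that $Y=-M^{-1}N$ is a convex combination of the $Y_i$.

Along a subsequence, the set $J$ of pieces active somewhere in $B(x_k,\epsilon_k^2)$ is constant. Then $A=\sum_{i\in J}\theta_iA_i$ for some convex weights $\theta_i$. Moreover,

$$F^i(x_k)=\epsilon_kw+O(\epsilon_k^2),\qquad i\in J.$$

A limit $(x,t)$ of the normalized vectors $(x_k,\epsilon_k)$ thus satisfies $A_ix=tw$ for all $i\in J$.

If $t=0$, then $x$ spans the kernels of all these $A_i$ and of $A$. Hence $Y=Y_i$.

If $t\ne0$, then $w\in W_J$, so $W_J=\mathbb R^n$. Either the $A_i$, $i\in J$, coincide, and we are done, or $E_J$ is a hyperplane on which they equal one bijection $\Lambda$. In the second case, consider the matrices in $\operatorname{conv}\{A_i:i\in J\}$. Their kernel vectors with last coordinate 1 vary continuously and avoid $E_J$, so they lie on one side of it. We can therefore choose positive multiples $u_i$ of $(Y_i,1)$ whose differences lie in $E_J$. Then

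$$A\sum_j\theta_ju_j=\sum_{i,j}\theta_i\theta_j\Lambda(u_j-u_i)=0.$$

So $(Y,1)$ is a positive multiple of $\sum_j\theta_ju_j$, as required. The last assertion follows from (7). □

With two equations and two parameters, e-i-consistency no longer helps. Define $G:\mathbb R^2\to\mathbb R^2$ by

$$G(y)=\Big(2y_1+\big(\min(y_1,y_1+2y_2)\big)_+,\ \ y_2+\big(\min(y_2,y_2+2y_1)\big)_+\Big).\tag{13}$$

The rays through $(2,-1)$, $(1,0)$, $(0,1)$, and $(-1,2)$ divide the plane into four sectors. Starting with the reflex sector and going counterclockwise, the Jacobians are

$$A_0=\begin{bmatrix}2&0\\0&1\end{bmatrix},\quad A_1=\begin{bmatrix}3&2\\0&1\end{bmatrix},\quad A_2=\begin{bmatrix}3&0\\0&2\end{bmatrix},\quad A_3=\begin{bmatrix}2&0\\2&2\end{bmatrix}.$$

Their convex combinations are

$$A=\begin{bmatrix}2+s_1+s_2&2s_1\\2s_3&1+s_2+s_3\end{bmatrix},\qquad s_i\ge0,\quad s_1+s_2+s_3\le1,\tag{14}$$

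and $\det A\ge2-4s_1s_3\ge1$. Thus $F(y,z)=G(y)-z$ satisfies our standing assumption. It is e-i-consistent at the origin, since each piece is the only active one on an open part of the graph. Also, $\partial y(0)=\operatorname{conv}\{A_i^{-1}\}$.

The example was designed using the determinant as a barrier, a device familiar from polyconvex hulls (Ref. 10). The proof below is direct. Put

$$\Theta(Y)=6Y_{11}-\tfrac32Y_{12}+2Y_{21}-2Y_{22}.$$

One checks that $\Theta(A_i^{-1})=1$ for all four indices. So $\Theta=1$ on $\partial y(0)$.

**Theorem 4.1.** Let $F(y,z)=G(y)-z$, with $G$ as in (13). For every smoothing that is strongly Jacobian consistent at the origin, some $Y\in\mathcal L\hat y(0)$ satisfies $\Theta(Y)\ge62/61$. Hence no smoothing is exact.

**Proof.** Put

$$\psi_\epsilon(z)=5\hat y_1(z,\epsilon)-3\hat y_2(z,\epsilon)-2z_1+2z_2.$$

The function $\psi_0$ is positively homogeneous near the origin. It is positive on the rays through $(4,-1)$ and $(0,1)$, and negative on the rays through $(1,0)$ and $(-1,1)$. The two positive rays separate the two negative rays.

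We claim that $\nabla\psi_{\epsilon_k}(z_k)\to0$ for some $(z_k,\epsilon_k)\to0$ with $\epsilon_k\ne0$. This is a mountain pass argument (Ref. 11). If the claim fails, there are $\gamma,r>0$ such that $\|\nabla\psi_\epsilon\|\ge2\gamma$ on $B(0,2r)$ for all small $\epsilon\ne0$. We may also assume that $|\psi_\epsilon-\psi_0|\le L|\epsilon|$ there. By a partition of unity, choose a smooth field $V$ with $\|V\|\le1$ and $\nabla\psi_\epsilon^{\top}V\le-\gamma$.

Consider the path formed by the two negative rays inside $B(0,r)$. Move it along $V$ for time $3L|\epsilon|/\gamma$. On the new path, $\psi_\epsilon\le-2L|\epsilon|$. For small $\epsilon$, the path stays in $B(0,2r)$ and its endpoints remain separated by the positive rays. So it meets one of these closed rays, where $\psi_\epsilon\ge-L|\epsilon|$. This contradiction proves the claim.

By the claim and (6), there is $Y=A^{-1}\in\mathcal L\hat y(0)$, with $A$ as in (14), such that $(5,-3)=(2,-2)A$. Solving these two equations gives

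$$s_1=s_3=s,\qquad s_2=\tfrac12+s,\qquad0\le s\le\tfrac16.$$

Consequently,

$$A=\begin{bmatrix}\frac52+2s&2s\\2s&\frac32+2s\end{bmatrix},\qquad\Theta(A^{-1})=\frac{4+7s}{15/4+8s}\ge\frac{62}{61}.\qquad\square$$

**Theorem 4.2.** Every $PC^1$ system (1) that is e-i-consistent at $\bar x$, with $\pi_y\partial F(\bar x)$ nonsingular, has an exact smoothing at $\bar x$ if and only if $\min(n,m)=1$.

**Proof.** Propositions 4.1 and 4.2 give sufficiency. If $n,m\ge2$, add to the system of Theorem 4.1 the equations $y_j=0$, $3\le j\le n$, and the unused parameters $z_3,\dots,z_m$. By (6), the upper left $2\times2$ block of every element of $\mathcal L\hat y(0)$ is the inverse of a matrix (14). The preceding proof applies to that block, with $z_3=\dots=z_m=0$. □

## 5. Application to Optimization with Piecewise Linear Equality Constraints

**5.1. Unavoidable Local Minimizers.** For $F$ in (3) and a fixed $T\ge T_0$, consider

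$$\min\ f_T(y,z),\qquad\text{s.t. }F(y,z)=0.$$

Its implicit form is $\min_z z$, which has no GKKT point.

**Theorem 5.1.** Let $\hat F$ be any smoothing of (3) that is strongly Jacobian consistent at the origin, or that merely satisfies the tolerance in Theorem 3.1. For every sufficiently small fixed $\epsilon\ne0$, the program

$$\min\ f_T(y,z),\qquad\text{s.t. }\hat F(y,z,\epsilon)=0,$$

has a local minimizer within $O(|\epsilon|)$ of the origin.

**Proof.** Near the origin, the feasible set is the graph of $\hat y(\cdot,\epsilon)$. For later use, we allow the reduced objective to be $\psi=\phi_\epsilon+e$, where $e$ is $C^1$ and $|e'|\le1/2$ near the origin.

Enlarge $c$ in Theorem 3.1 so that $|\phi_\epsilon(z)-z|\le c|\epsilon|$ near the origin. That theorem gives $z'$ with $|z'|\le c|\epsilon|$ and $\psi'(z')<0$. For $z''=z'+5c|\epsilon|$, we have

$$\psi(z'')-\psi(z')\ge5c|\epsilon|-2c|\epsilon|-\tfrac52c|\epsilon|>0.$$

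So the minimum of $\psi$ over $[z',z'']$ is attained at an interior point. □

**5.2. Exponentially Many Local Minimizers.** We copy the corner by iterating a tent map, as in depth separation results for networks (Ref. 12). For $k\ge1$ and $w_0=z$, consider

$$\begin{aligned}\min\quad&2^kz+f_T(y,w_k)-w_k,\\\text{s.t.}\quad&w_j-2|w_{j-1}|+1=0,\quad j=1,\dots,k,\\&F(y,w_k)=0.\end{aligned}\tag{15}$$

There are $k+4$ equations. The objective equals $2^kz$ on the feasible curve.

**Theorem 5.2.** There are $2^{k-1}$ feasible points of (15), with equally spaced $z$-coordinates in $(-1,1)$, that have the following property. For every smoothing of the constraints that is strongly Jacobian consistent at these points, and every sufficiently small $\epsilon\ne0$, the smoothed program has a local minimizer within $O(|\epsilon|)$ of each of them.

**Proof.** Divide $[-1,1]$ into $2^k$ equal intervals. On the feasible curve, $w_k$ maps each interval affinely onto $[-1,1]$, with alternating slopes $\pm2^k$. Let $\bar z$ be the midpoint of one of the $2^{k-1}$ intervals with positive slope. There $w_k=0$, $y=0$, and $w_j\ne0$ for $j<k$.

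Put $u=(z,w_1,\dots,w_{k-1})$ and $x=(y,w_k)$. Near the chosen point, the first $k$ constraints form an affine system $E(u,x)=0$ with $\nabla_uE$ nonsingular. Its solution $u(x)$ has first component $\bar z+2^{-k}w_k$.

Let $(\hat E,\hat F)$ be the given smoothing. Strong Jacobian consistency implies that $\nabla_{(u,x)}\hat E\to\nabla E$ and $\nabla_u\hat F\to0$ at this point. It also implies that the limits of $\nabla_x\hat F$ lie in $\partial F(0)$. By Section 2, the equation $\hat E=0$ defines a smoothing $\hat u(x,\epsilon)$ of $u(x)$, with $\nabla_x\hat u\to\nabla u$. Therefore

$$\hat F(\hat u(x,\epsilon),x,\epsilon)$$

is a smoothing of (3) that is strongly Jacobian consistent at the origin.

After this elimination, the objective is $f_T(x)+2^k\hat u_1(x,\epsilon)-w_k$. The gradient of the last two terms tends to zero as $(x,\epsilon)\to0$. They thus contribute a term $e$ of the kind allowed in the proof of Theorem 5.1. □

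The same elimination, applied to additional equations $y_j=0$, extends Theorems 3.1 and 5.1 to every $n\ge4$.

**5.3. Overview.** Under the nonsingularity assumption of Section 2, the results are as follows.

(i) With one equation, an exact smoothing always exists at a given point. Limits of stationary points at that point then satisfy the GKKT condition of the implicit program.

(ii) With one parameter, the same holds for e-i-consistent $PC^1$ systems. Without e-i-consistency, it fails for $n\ge4$, even when the objective is known before the smoothing is chosen.

(iii) With at least two equations and two parameters, exact smoothings can fail to exist even for e-i-consistent piecewise linear systems.

The constant $T_0$ comes from a compactness argument, and we have not computed it. We have not decided whether exact smoothings always exist when $m=1$ and $n\in\{2,3\}$ without e-i-consistency. Theorem 4.1 concerns Jacobians only, so it also remains open whether spurious minimizers can be forced for an e-i-consistent system.
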